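\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,fullpage}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\title{The Critical Step Size of High-Dimensional\\ Stochastic Gradient Descent with Infinite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high-dimensional theory of stochastic gradient descent (SGD) predicts that the risk follows a deterministic curve and that the largest stable step size has order $1/d$. We determine what happens to both predictions when the stochastic gradient has infinite variance. The model is least squares with independent covariate entries of unit variance, whose tails give the gradient a tail index $\alpha\in(1,2)$. The predictions remain correct for $\alpha>4/3$ and fail for $\alpha\le 4/3$. In the latter range the risk converges to a jump process driven by an $\alpha/2$-stable subordinator. We compute the top Lyapunov exponent of SGD to leading order and obtain a sharp stability threshold. For $\alpha<4/3$ the threshold is asymptotic to $C d^{-2/(3\alpha-2)}$, with $C$ in closed form. As applications, we find the limit law of the stationary risk, and we show that for $\alpha<4/3$ no constant step size makes progress with $o(d^{2/(3\alpha-2)})$ samples, even on a noiseless problem that $d$ samples determine exactly.
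\end{abstract}

\section{Introduction}
Consider the least squares problem $\min_{\theta\in\R^d}\frac12\E(y-x^\top\theta)^2$, where $y=x^\top\theta^*+\sigma\varepsilon$. Given independent samples $(x_k,y_k)$ and a step size $\eta>0$, stochastic gradient descent (SGD) is the iteration
\begin{align}\label{eq:sgd}
\theta_{k+1}=\theta_k-\eta\,x_{k+1}\big(x_{k+1}^\top\theta_k-y_{k+1}\big).
\end{align}
Suppose that $x$ is a standard Gaussian vector and $\eta=\lambda/d$. As $d\to\infty$, the risk $\|\theta_{\lfloor t/\eta\rfloor}-\theta^*\|^2$ converges to the solution of
\begin{align}\label{eq:ode}
dR_t=\big(-2R_t+\lambda(R_t+\sigma^2)\big)dt .
\end{align}
Thus the risk is asymptotically deterministic, the critical step size is $2/d$, and the algorithm makes progress after order $d$ samples. This is the basic example of the high-dimensional scaling theory of SGD \cite{SS,WML,BGJ,CP}.

A separate theory treats stochastic gradients with infinite variance in fixed dimension. Blanchet, Mijatovi\'c and Yang \cite{BMY} proved that for gradients with tail index $\alpha\in(1,2)$, the rescaled error converges to an Ornstein--Uhlenbeck process with stable noise. They point out that the high-dimensional limits rely on finite variance, and ask what changes without it. They single out noise that depends on the parameter as a case of particular interest.

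We answer this question for \eqref{eq:sgd}. Let the entries of $x$ be independent copies of a variable $\xi$ with mean zero, variance one and $\PP(\xi^2>s)\sim cs^{-\alpha}$, where $\alpha\in(1,2)$. The population loss is then the same as for Gaussian data. However, at every $\theta\ne\theta^*$ the stochastic gradient is regularly varying with index $\alpha$, and its tail measure depends on $\theta$. Our main result, Theorem~\ref{thm:critical}, shows that if $\xi$ has a bounded density, SGD passes from stable to unstable at the step size $(1+o(1))\eta_c(d)$, where
\begin{align}\label{eq:phase}
\eta_c(d)=\begin{cases}
2/d, & \alpha>4/3,\\
g_c/d\quad\text{with }0<g_c<2, & \alpha=4/3,\\
(g_c/d)^{2/(3\alpha-2)}, & 1<\alpha<4/3.
\end{cases}
\end{align}
In the last case $g_c$ is an explicit expression in Gamma functions, and the exponent of $1/d$ ranges over all of $(1,2)$.

Behind \eqref{eq:phase} is a new scaling limit, Theorem~\ref{thm:limit}. For $\alpha>4/3$ the limit is still \eqref{eq:ode}. For $\alpha\le4/3$ and $\eta$ of order $\eta_c(d)$, its simplest form is
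\begin{align}\label{eq:linear}
dR_t=\big(-2R_t+\lambda(R_t+\sigma^2)\big)dt+mV_t\,dL_t,\qquad dV_t=\big(-2V_t+R_t+\sigma^2\big)dt .
\end{align}
Here $\lambda=\lim\eta d$, the constant $m$ is explicit, and $L$ is an $\alpha/2$-stable subordinator. The risk remains random in the limit, and a second variable is needed to close its equation.

\paragraph*{Related literature}
Stable limits for stochastic approximation go back to Krasulina \cite{Kr}. Multivariate results were obtained in \cite{WGZSE} for averaged iterates and in \cite{BMY} for the last iterate and the trajectory. Subsequent work treats inference \cite{BGY}, mini-batching \cite{GKS}, and tail asymptotics with state-dependent noise \cite{LLWW}. These limit theorems keep the dimension fixed. In the least squares example of \cite{BMY} the covariates are bounded and the heavy tail comes from the labels, so it does not affect stability.

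In growing dimension, Balasubramanian, Ghosal and He \cite{BGH} treat non-Gaussian least squares under conditions on eight moments. The closest universality result is due to Gheissari and Jagannath \cite{GJ}. For a large class of nonlinear models and product data with at least $24$ moments, they prove that the Gaussian limit and the critical scale $1/d$ are universal. For least squares, we locate the end of this universality at $8/3$ moments and identify what replaces it. The number $8/3$ also marks a transition for the smallest eigenvalue of sample covariance matrices \cite{BLX}; we do not use that result.

Products of random matrices were used to study the stability and tails of SGD in \cite{GSZ}. The homogeneous part of \eqref{eq:linear} is equivalent to a Schr\"odinger equation whose potential is the derivative of a subordinator. We compute its growth rate by the Riccati and transform method of Frisch and Lloyd \cite{FL} and Kotani \cite{Ko}; see \cite{GTT} for an account. That computation is classical. What is new is the derivation of this equation from SGD and the transfer of its growth rate back to the algorithm.

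\paragraph*{Technique overview}
Suppose that the risk has order one. In $1/\eta$ steps, ordinary gradient noise brings a typical coordinate of the error to size $\sqrt\eta$. In the same period the algorithm reads $d/\eta$ covariate entries, the largest of which has $\xi^2\approx(d/\eta)^{1/\alpha}$. This entry multiplies one coordinate by about $\eta\xi^2$ and creates a spike of size
\[
\eta^{3/2}(d/\eta)^{1/\alpha}=\big(d\eta^{3\alpha/2-1}\big)^{1/\alpha}.
\]
The spike raises the risk, the risk raises the noise in all other coordinates, and these coordinates produce the next spikes. This feedback matters once $d\eta^{3\alpha/2-1}$ has order one. For $\alpha<4/3$ that happens while $\eta d$ is still small.

To prove this, we split $xx^\top$ into its diagonal and off-diagonal parts. The diagonal produces jumps, at a rate determined by the $\ell^\alpha$ norm of the error. The off-diagonal part has finite variance, and it moves the empirical distribution of the coordinates by the heat flow, run on a common random clock. Stability concerns infinite time at fixed $d$, so it does not follow from a limit on bounded time intervals alone. We therefore prove the limit for all initial vectors that are bounded in a norm combining $\ell^2$ and $\ell^\alpha$. Every unit vector for this norm has a nonzero limit, and all these limits grow at the same rate. This lets us iterate the estimate indefinitely.

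Section~\ref{sec:pre} gives the assumptions. Sections~\ref{sec:limit} and~\ref{sec:critical} state the scaling limit and the stability threshold. Section~\ref{sec:app} contains two applications, Section~\ref{sec:proof} the proofs, and Section~\ref{sec:conc} concludes.

\paragraph*{Notations}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_p$ for the $\ell^p$ norm. The error is $v_k=\theta_k-\theta^*$. The variable $G$ is standard normal, and $\mathbf G$ is a standard normal vector in $\R^d$. For processes, $\Rightarrow$ is weak convergence in the Skorokhod $J_1$ topology on $[0,\infty)$. We set $\log_\pm s=\max(\pm\log s,0)$. Unless stated otherwise, limits are taken as $d\to\infty$.

\section{Preliminaries}\label{sec:pre}
The following two assumptions are in force throughout.

\begin{assumption}[Data]
The pairs $(x_k,\varepsilon_k)$ are i.i.d., and $y_k=x_k^\top\theta^*+\sigma\varepsilon_k$ with $\sigma\ge0$. The entries of $x_k$ are independent copies of $\xi$, and $\varepsilon_k$ is a copy of $\varepsilon$ independent of $x_k$. Both $\xi$ and $\varepsilon$ have mean zero and variance one, and their laws do not depend on $d$. The initial point is deterministic.
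\end{assumption}

\begin{assumption}[Tail]\label{as:tail}
There are $\alpha\in(1,4/3]$ and $c\in[0,\infty)$ such that $s^\alpha\PP(\xi^2>s)\to c$ as $s\to\infty$. If $\alpha<4/3$, then $c>0$.
\end{assumption}

The case $\alpha=4/3$, $c=0$ includes every $\xi$ with $\E|\xi|^{8/3}<\infty$, and in particular the first line of \eqref{eq:phase}. No symmetry is assumed. Let $L$ be the subordinator with
\[
\E e^{-qL_t}=\exp\big(-t\,c\,\Gamma(1-\alpha/2)\,q^{\alpha/2}\big),\qquad q\ge0,
\]
so that $L\equiv0$ when $c=0$. We also set
\[
\bar c=c\,\Gamma(1-\alpha/2)\,\E|G|^\alpha,\qquad \nu=\frac{2}{2+\alpha}.
\]

\begin{defn}[Lyapunov exponent]
Let $\Pi_k=(I-\eta x_kx_k^\top)\cdots(I-\eta x_1x_1^\top)$. The top Lyapunov exponent of SGD is
\[
\Lambda(d,\eta)=\lim_{k\to\infty}\frac1k\log\|\Pi_k\|=\lim_{k\to\infty}\frac1k\E\log\|\Pi_k\|\in[-\infty,\infty).
\]
\end{defn}

The two limits exist and agree almost surely by the Furstenberg--Kesten theorem \cite{FK}. Two runs of SGD on the same data differ by $\Pi_k(\theta_0-\theta_0')$. If $\Lambda<0$, this difference vanishes exponentially fast and SGD has a unique stationary law \cite{BP}. If $\Lambda>0$, the difference grows exponentially for almost every initial direction.

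When $\xi$ has atoms, $\Pi_k$ can vanish with positive probability. We exclude this when proving lower bounds.

\begin{assumption}\label{as:density}
The law of $\xi$ has a bounded density.
\end{assumption}

\section{Scaling limit}\label{sec:limit}
We consider step sizes $\eta=\eta_d$ such that
\begin{align}\label{eq:scale}
d\,\eta^{3\alpha/2-1}\to g\in(0,\infty).
\end{align}
Then $\eta d\to\lambda$, where $\lambda=g$ if $\alpha=4/3$ and $\lambda=0$ if $\alpha<4/3$. Put $m=(g\,\E|G|^\alpha)^{2/\alpha}$.

\begin{theorem}\label{thm:limit}
Assume \eqref{eq:scale}. Let the noise level converge to $\sigma\in[0,\infty)$, and suppose that the limits
\begin{align}\label{eq:init}
R_0=\lim\|v_0\|^2,\qquad h(z)=\lim\Big(\eta^{\alpha-1}\,\E\big\|v_0+\sqrt{\eta z}\,\mathbf G\big\|_\alpha^\alpha\Big)^{2/\alpha},\quad z\ge0,
\end{align}
exist and are finite. Then $\|\theta_{\lfloor\cdot/\eta\rfloor}-\theta^*\|^2\Rightarrow R$, where $R_t=e^{-2t}X_t$ and $(X,Z)$ is the unique nonnegative solution of
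\[
X_t=R_0+\lambda Z_t+\int_0^th(Z_s)\,dL_s,\qquad Z_t=\int_0^t\big(X_s+\sigma^2e^{2s}\big)ds .
\]
\end{theorem}

Condition \eqref{eq:init} holds along a subsequence whenever $\|v_0\|+\eta^{1-1/\alpha}\|v_0\|_\alpha$ is bounded. For $\alpha=4/3$ it is enough that $\|v_0\|$ is bounded. If $c=0$, the function $h$ plays no role and $R$ solves \eqref{eq:ode}.

If $h(z)=m(z+V_0)$, then $R_t$ and $V_t=e^{-2t}(Z_t+V_0)$ solve \eqref{eq:linear}. This happens with $V_0=0$ when $v_0$ has a bounded number of nonzero coordinates. It also happens, with $R_0=\lambda V_0$, for a typical draw of $v_0$ from $\mathcal N(0,\eta V_0I)$.

For $\alpha<4/3$, a draw from $\mathcal N(0,I/d)$ is covered by multiplying $v_0$ and $\sigma$ by $\sqrt{\eta d}$. The process $\eta d\,\|v_{\lfloor\cdot/\eta\rfloor}\|^2$ then converges to the solution of \eqref{eq:linear} with $(R_0,V_0)=(0,1)$ and $\sigma=0$. So from such a start the risk first rises from $1$ to order $d^{(4-3\alpha)/(3\alpha-2)}$, however small $g$ is.

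\section{Critical step size}\label{sec:critical}
When $\sigma=0$, the ratio $R/V$ in \eqref{eq:linear} solves a Riccati equation. Its stationary mean determines the growth rate of the system.

\begin{proposition}\label{prop:omega}
Let $\lambda,\kappa\ge0$, and let $L^\kappa$ be a subordinator with Laplace exponent $\kappa q^{\alpha/2}$. The equation
\begin{align}\label{eq:ric}
dY_t=Y_t(\lambda-Y_t)\,dt+dL^\kappa_t
\end{align}
has a unique stationary law on $[\lambda,\infty)$, and this law has a finite mean $\Omega(\lambda,\kappa)$. Its Laplace transform $f$ satisfies $f''+\lambda f'=\kappa q^{\alpha/2-1}f$. Moreover,
\[
\Omega(\lambda,0)=\lambda,\qquad \Omega(\lambda,\kappa)>\lambda\ \text{ for }\kappa>0,\qquad
\Omega(0,\kappa)=\frac{\Gamma(1-\nu)}{\Gamma(1+\nu)}\,(\nu^2\kappa)^\nu .
\]
The function $\Omega$ is continuous in $\kappa$. For $(\lambda,\kappa)\ne(0,0)$, the map $s\mapsto\Omega(s\lambda,s\kappa)$ is an increasing bijection of $[0,\infty)$.
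\end{proposition}

Let $g_c$ be the unique value of $g$ for which $\Omega(\lambda,\bar cg)=2$, with $\lambda$ determined by $g$ as in Section~\ref{sec:limit}. If $\alpha=4/3$, then $g_c=2$ for $c=0$ and $g_c<2$ for $c>0$. If $\alpha<4/3$, then
\begin{align}\label{eq:gc}
g_c=\frac{1}{\bar c\,\nu^2}\left(\frac{2\,\Gamma(1+\nu)}{\Gamma(1-\nu)}\right)^{1/\nu}.
\end{align}
Define $\eta_c(d)=(g_c/d)^{2/(3\alpha-2)}$.

\begin{theorem}\label{thm:critical}
Let Assumption~\ref{as:density} hold.
\begin{itemize}
\item[(a)] Under \eqref{eq:scale}, $\ \Lambda(d,\eta)/\eta\to\frac12\Omega(\lambda,\bar cg)-1$.
\item[(b)] For every $\delta\in(0,1)$ and all sufficiently large $d$,
\[
\Lambda(d,\eta)<0\ \text{ for all }0<\eta\le(1-\delta)\eta_c(d),\qquad
\Lambda(d,\eta)>0\ \text{ for all }\eta\ge(1+\delta)\eta_c(d).
\]
\end{itemize}
The upper bounds on $\Lambda$ in (a) and (b) do not need Assumption~\ref{as:density}.
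\end{theorem}

For example, standardized Student entries with $5/2$ degrees of freedom have $\alpha=5/4$, and the critical step size has order $d^{-8/7}$. Although their covariance matrix is the identity, every step size $s/d$ with fixed $s>0$ is unstable in high dimension.

\section{Applications}\label{sec:app}
\subsection{Stationary risk}
Below the threshold, the limit in Theorem~\ref{thm:limit} also describes arbitrarily long runs.

\begin{theorem}\label{thm:stat}
Assume \eqref{eq:scale} with $g<g_c$, and fix $\sigma>0$. As $t\to\infty$, the solution of \eqref{eq:linear} started at $(0,0)$ converges in law to a finite stationary pair $(R_\infty,V_\infty)$. If $\|v_0\|+\eta^{1-1/\alpha}\|v_0\|_\alpha$ is bounded and $k=k_d$ satisfies $k\eta\to\infty$, then
\[
\|\theta_k-\theta^*\|^2\Rightarrow R_\infty .
\]
If $c>0$, then $R_\infty>0$ almost surely and $\E R_\infty^{\alpha/2}=\infty$.
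\end{theorem}

For $\alpha<4/3$, the Gaussian formula $\eta d\sigma^2/(2-\eta d)$ for the stationary risk tends to zero at these step sizes. The true stationary risk is random and has order one.

\subsection{Sample complexity}
If $\sigma=0$ and $\xi$ has a density, then $d$ samples determine $\theta^*$ almost surely. SGD with a constant step size needs polynomially more, however it is tuned.

\begin{theorem}\label{thm:samples}
Let Assumption~\ref{as:density} hold, with $\alpha<4/3$, $\sigma=0$ and $\|v_0\|=1$.
\begin{itemize}
\item[(a)] If $k=o(d^{2/(3\alpha-2)})$, then $\PP(\|v_k\|^2\ge1-\delta)\to1$ for every $\delta>0$ and every choice of $\eta=\eta_d>0$.
\item[(b)] If $\eta=\eta_c(d)/2$ and $k\ge Cd^{2/(3\alpha-2)}\log d$ for a sufficiently large constant $C$, then $\|v_k\|\to0$ in probability.
\item[(c)] If $\eta=s/d$ and $k=\lfloor td\rfloor$ with fixed $s,t>0$, then $\|v_k\|\to\infty$ in probability.
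\end{itemize}
\end{theorem}

\section{Proofs}\label{sec:proof}
\subsection{Setup}
Far above the threshold, the error grows in much fewer than $1/\eta$ steps. To cover this case, we let one step take time $\Delta\ge\eta$. Put
\[
\gamma=\frac{\eta}{1-\eta},\qquad \omega=\frac{\gamma}{\sqrt\Delta},\qquad \lambda_d=d\omega^2,\qquad g_d=d\gamma^{2\alpha}\Delta^{-1-\alpha/2}.
\]
Unless stated otherwise, we work along a sequence with
\begin{align}\label{eq:regime}
d\to\infty,\quad \eta\le\Delta\to0,\quad \sup\eta d<\infty,\quad \eta/\Delta\to b,\quad\lambda_d\to\lambda,\quad g_d\to g\in[0,\infty).
\end{align}
The scaling \eqref{eq:scale} corresponds to $\Delta=\eta$ and $b=1$. We keep the notation $m=(g\E|G|^\alpha)^{2/\alpha}$. For a horizon $T$ we write $n=\lfloor T/\Delta\rfloor$. Constants $C$ may depend on $T$ and on other fixed parameters, but not on $d$, and all estimates are for large $d$.

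Define the norms
\[
A(u)=\gamma\Delta^{-1/\alpha}\|u\|_\alpha,\qquad N(u)=\|u\|+A(u).
\]
The definitions and H\"older's inequality give
\begin{align}\label{eq:norms}
A(\omega u)^\alpha=\frac{g_d}{d}\|u\|_\alpha^\alpha,\qquad A(u)\le g_d^{1/\alpha}\lambda_d^{-1/2}\|u\|,\qquad N(u)\le C\lambda_d^{-1/2}\|u\|.
\end{align}

Set $w_k=(1-\eta)^{-k}v_k$ and $\sigma_k=(1-\eta)^{-k}\sigma$. Let $\E_k$ denote expectation given the first $k$ samples. When discussing the step from $k$ to $k+1$, we write $x,\varepsilon,w$ for $x_{k+1},\varepsilon_{k+1},w_k$. The index $i$ always refers to a coordinate. Put
\[
r=x^\top w-\sigma_k\varepsilon,\qquad r_i=r-x_iw_i .
\]
Given the past, $r_i$ is independent of $x_i$. The iteration becomes $w_{k+1}=w-\gamma(xr-w)$. Therefore
\[
w_k=w_0+M_k+S_k,
\]
where $M$ and $S$ are martingales started at zero, with increments $-\gamma(x_ir_i)_i$ and $-\gamma((x_i^2-1)w_i)_i$ respectively. The conditional covariance matrix of $(x_ir_i)_i$ is
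\begin{align}\label{eq:cov}
(\|w\|^2+\sigma_k^2)I+ww^\top-2\,\mathrm{diag}(w_i^2)\ \preceq\ (2\|w\|^2+\sigma_k^2)I .
\end{align}

Finally, let
\[
h_d(z)=\big(\E A(w_0+\omega\sqrt z\,\mathbf G)^\alpha\big)^{2/\alpha}.
\]
By Minkowski's inequality, $\sqrt{h_d}$ is a Lipschitz function of $\sqrt z$ with constant $(g_d\E|G|^\alpha)^{1/\alpha}$. Hence pointwise convergence of $h_d$ is locally uniform, and it holds along a subsequence whenever $N(w_0)$ is bounded. The function $\E|u+sG|^\alpha$ is even and convex in each of $u$ and $s$, so it is nondecreasing in $|u|$ and in $|s|$. It is also homogeneous of degree $\alpha$. Consequently every limit $h$ is continuous and nondecreasing, and
\begin{align}\label{eq:h}
\max\{h(0),mz\}\le h(z)\le\big(\sqrt{h(0)}+\sqrt{mz}\big)^2,\qquad h(sz)\le s\,h(z)\ \text{ for }s\ge1 .
\end{align}

We prove Theorem~\ref{thm:limit} in the following form.

\begin{proposition}\label{prop:general}
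Assume \eqref{eq:regime}. Suppose that the noise level converges to $\sigma$, that $\|w_0\|^2\to R_0$, and that $h_d\to h$, all limits being finite. Then
\[
\big(\|w_{\lfloor\cdot/\Delta\rfloor}\|^2,\ A(w_{\lfloor\cdot/\Delta\rfloor})^2\big)\Rightarrow(X,h(Z)),
\]
where $(X,Z)$ is the unique nonnegative solution of
\begin{align}\label{eq:XZ}
X_t=R_0+\lambda Z_t+\int_0^th(Z_s)\,dL_s,\qquad Z_t=\int_0^t\big(X_s+\sigma^2e^{2bs}\big)ds .
\end{align}
\end{proposition}

\subsection{Auxiliary Lemmas}
\begin{lemma}\label{lem:ui}
(a) For every $K$, the variables $r^2$, $x_i^2r_i^2$ and $d^{-1}\sum_ix_i^2r_i^2$ are uniformly integrable over all $d$, $i$, deterministic $w$ with $\|w\|\le K$, and $\sigma_k\in[0,K]$.

(b) Let $(\zeta_k)$ be adapted, and suppose that the conditional laws of $\zeta_{k+1}$ given the past belong to one uniformly integrable family. Then
\[
\E\max_{k\le n}\Big|\Delta\sum_{j<k}(\zeta_{j+1}-\E_j\zeta_{j+1})\Big|\to0 .
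\]
\end{lemma}
\begin{proof}
(a) Write $\xi$ as a bounded centered variable plus a centered variable of variance at most $\delta$. Then $x^\top w$ is the sum of a term bounded in $L^4$ and a term of variance at most $\delta K^2$. As $\delta$ is arbitrary, the claim follows for $r^2$, and hence for $r_i^2$. Uniform integrability is preserved by independent products and by convex combinations.

(b) Truncate at level $B$. By Doob's inequality the bounded part contributes $O(B\sqrt\Delta)$. The rest contributes at most $2T\sup_j\E[|\zeta_j|;|\zeta_j|>B]$, which is uniformly small for large $B$.
\end{proof}

From now on, fix $p\in(2\alpha/(\alpha+1),\alpha)$ and put $\beta=p-2+p/\alpha$. Then $p>1$, $\beta>0$ and $\E|\xi|^{2p}<\infty$.

\begin{lemma}\label{lem:apriori}
For every stopping time $\tau\le n$,
\begin{align}
\E\max_{k\le\tau}N(M_k)^2&\le C\Delta\,\E\sum_{k<\tau}(\|w_k\|^2+\sigma_k^2),\label{eq:M}\\
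\E\max_{k\le\tau}A(S_k)^p&\le C\eta^\beta\Delta\,\E\sum_{k<\tau}A(w_k)^p.\label{eq:S}
\end{align}
If $K_0>0$ bounds $N(w_0)$ and $\max_{k\le n}\sigma_k$, then every moment of $\log_+\big(\max_{k\le n}N(w_k)/K_0\big)$ is bounded, uniformly in $d$, $w_0$ and $K_0$.
\end{lemma}
\begin{proof}
The bound \eqref{eq:M} follows from Doob's inequality, \eqref{eq:cov} and \eqref{eq:norms}, since $d\gamma^2=\Delta\lambda_d$.

The von Bahr--Esseen inequality \cite{vBE} bounds the $p$-th absolute moment of a real martingale started at zero, for $1\le p\le2$, by twice the sum of those of its increments. Apply it, together with Doob's inequality, to each coordinate of $S$. This gives
\[
\E\max_{k\le\tau}\|S_k\|_\alpha^p\le\E\max_{k\le\tau}\|S_k\|_p^p\le C\gamma^p\,\E\sum_{k<\tau}\|w_k\|_p^p\le C\gamma^pd^{1-p/\alpha}\,\E\sum_{k<\tau}\|w_k\|_\alpha^p .
\]
Since $d\le C/\eta$ and $\eta\le\Delta$, we have $\gamma^pd^{1-p/\alpha}\le C\eta^\beta\Delta$. This proves \eqref{eq:S}.

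Next let $K\ge K_0$ and $l\le n$, and let $\tau$ be the smaller of $l$ and the first $k$ with $N(w_k)>K$. We claim that
\begin{align}\label{eq:short}
\PP\Big(\max_{k\le\tau}N(w_k-w_0)>yK\Big)\le Cl\Delta/y,\qquad y\ge1/2 ,
\end{align}
with $C$ independent of $K$. The contributions of $N(M)$ and $A(S)$ are bounded by \eqref{eq:M} and \eqref{eq:S}. For $\|S\|$, put $\zeta_i=\gamma x_i^2w_i/K$. The bound $\PP(\xi^2>s)\le Cs^{-\alpha}$ gives, for $k<\tau$,
\[
\sum_i\Big(\E_k[\zeta_i^2;|\zeta_i|\le1]+\E_k[|\zeta_i|;|\zeta_i|>1]\Big)\le C\sum_i(\gamma|w_i|/K)^\alpha\le C\Delta .
\]
So the stopped process $S/K$ is a sum of two martingales. The maximal squared norm of the first and the maximal $\ell^1$ norm of the second both have mean at most $Cl\Delta$. This proves \eqref{eq:short}.

Set $\rho_k=\max\{K_0,N(w_k)\}$. Let $k_0=0$, and let $k_{j+1}$ be the first $k>k_j$ with $\rho_k>2\rho_{k_j}$. Apply \eqref{eq:short} from time $k_j$, with $K=2\rho_{k_j}$ and $y=1/2$. For a small constant $t_0>0$, the conditional probability that $k_{j+1}\le\min\{n,k_j+t_0/\Delta\}$ is at most $1/2$. At most $T/t_0$ longer gaps fit before time $n$. Thus $J=\max\{j:k_j\le n\}$ has a uniformly exponential tail.

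Now apply \eqref{eq:short} at each time $k$, with $l=1$ and $K=\rho_k$. The variable $W=\max\{1,\max_{k<n}\rho_{k+1}/\rho_k\}$ satisfies $\PP(W>1+y)\le CT/y$ for $y\ge1/2$. Since $\max_{k\le n}\rho_k\le2(2W)^JK_0$, the last assertion follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:unique}
For almost every path of $L$, equation \eqref{eq:XZ} has exactly one nonnegative solution. The same holds when $h$ is any affine function with nonnegative coefficients. Among these equations, the solution is nondecreasing in $R_0$, $\lambda$ and $h$.
\end{lemma}
\begin{proof}
Picard iteration from $Z=0$ gives an increasing sequence of nondecreasing functions. For each of them, $\int_0^th(Z_s)dL_s\le C(1+Z_t)L_t$, so Gronwall's inequality bounds the sequence on bounded intervals. Its limit is the minimal solution, which is monotone in the data. For affine $h$, uniqueness follows from Gronwall's inequality. This also covers the case $L\equiv0$, and the case $h(0)=0$, in which $h(z)=mz$ by \eqref{eq:h}.

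In the remaining case $h(0)>0$, and $L_t>0$ for all $t>0$. As $t\downarrow0$, every solution satisfies $Z_t\sim(R_0+\sigma^2)t$ if $R_0+\sigma^2>0$, and $Z_t\sim h(0)\int_0^tL_sds$ otherwise. Let $Z,\widetilde Z$ be two solutions and fix $s>1$. Then $sZ-\widetilde Z>0$ at small positive times. As long as $\widetilde Z\le sZ$, the last inequality in \eqref{eq:h} gives $\widetilde X\le sX$, so $sZ-\widetilde Z$ is nondecreasing. Hence it never returns to zero. Let $s\downarrow1$ and exchange the two solutions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}
We work under the hypotheses of Proposition~\ref{prop:general}. By Lemma~\ref{lem:apriori}, $\max_{k\le n}N(w_k)$ is tight. It is therefore enough to prove each approximation below for $k\le\tau$, where $\tau$ is the smaller of $n$ and the first $k$ with $N(w_k)>K$, and $K$ is an arbitrary large constant. Define the clock
\[
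Z^d_k=\Delta\sum_{j<k}(\|w_j\|^2+\sigma_j^2).
\]
Up to time $\tau$ it is bounded and has increments $O(\Delta)$. The first lemma shows that the clock determines the $\ell^\alpha$ norm.

\begin{lemma}\label{lem:heat}
We have $\max_{k\le n}|A(w_k)^2-h(Z_k^d)|\to0$ in probability.
\end{lemma}
\begin{proof}
By \eqref{eq:S}, we may replace $w_k$ by $w_0+M_k$. Write $w_0+M_k=\omega u_k$. The coordinates of $u_k$ have increments $D_i=-\sqrt\Delta\,x_ir_i$.

Let $F(z,u)=\E|u+\sqrt zG|^\alpha$, so that $\partial_zF=\frac12\partial_u^2F$. The derivative of $|u|^\alpha$ is H\"older continuous on $\R$. Hence, for $z$ in a compact subset of $(0,\infty)$, the $u$-derivatives of $F$ of orders two, three and four are bounded, and $|\partial_uF|^2\le C(1+|u|^\alpha)$.

Fix $\delta>0$ and a deterministic $z\ge2\delta$. Let $\tau'$ be the smaller of $\tau$ and the first $k$ with $Z_k^d>z-2\delta$. For $k\le\tau'$ we have $z-Z^d_k\ge\delta$, and we set
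\[
H_k=\frac{g_d}{d}\sum_iF(z-Z_k^d,u_{k,i}).
\]
Then $H_0=h_d(z)^{\alpha/2}$. For $k<\tau'$, Taylor's formula at the points $(z-Z^d_k,u_{k,i})$ gives
\[
H_{k+1}-H_k=\frac{g_d}{d}\sum_i\Big[\partial_uF\,D_i+\frac\Delta2\,\partial_u^2F\,\big(x_i^2r_i^2-\|w\|^2-\sigma_k^2\big)+O\big(D_i^2\wedge|D_i|^3+\Delta|D_i|+\Delta^2\big)\Big].
\]
We bound the three resulting sums.
\begin{itemize}
\item The first is a martingale difference. By \eqref{eq:cov} and \eqref{eq:norms}, its conditional variance is at most $C\Delta d^{-1}(1+A(w_0+M_k)^\alpha)$. By \eqref{eq:M}, the total variance up to $\tau'$ is $O(1/d)$.
\item The second is $\Delta$ times a conditionally uniformly integrable variable. That variable has conditional mean $O(1/d)$, because $\E_kx_i^2r_i^2=\|w\|^2+\sigma_k^2-w_i^2$. Lemma~\ref{lem:ui}(b) applies.
\item The absolute value of the third has conditional mean $o(\Delta)$, uniformly in $k$, by Lemma~\ref{lem:ui}(a).
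\end{itemize}
Thus $\max_{k\le\tau'}|H_k-h_d(z)^{\alpha/2}|\to0$ in probability.

This holds simultaneously for any finite set of values $z\in\{2\delta,3\delta,\dots\}$. Choose the set so that for every $k\le\tau$, one of its values satisfies $2\delta\le z-Z^d_k\le3\delta$. For that value we have $k\le\tau'$. By Minkowski's inequality,
\[
|H_k^{1/\alpha}-A(\omega u_k)|+\Big|\sqrt{h_d(z)}-\sqrt{h_d(Z_k^d)}\Big|\le C\sqrt\delta ,
\]
with $C$ independent of $\delta$. Let $d\to\infty$ and then $\delta\downarrow0$.
\end{proof}

Next we extract the driving process. Let $\hat w=w/\|w\|_\alpha$, and take $\hat w$ to be the first basis vector if $w=0$. Define
\[
\ell_{k+1}=\Delta^{2/\alpha}\sum_ix_i^4\hat w_i^2,\qquad L^d_t=\sum_{1\le k\le t/\Delta}\ell_k .
\]

\begin{lemma}\label{lem:driver}
We have $L^d\Rightarrow L$ and $\E_k\sqrt{\ell_{k+1}}\le C\Delta^{1/\alpha}$.
\end{lemma}
\begin{proof}
Let $\phi(s)=\E e^{-s\xi^4}$. By Assumption~\ref{as:tail} and dominated convergence,
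\[
1-\phi(s)=\int_0^\infty e^{-y}\,\PP(\xi^4>y/s)\,dy=\big(c\,\Gamma(1-\alpha/2)+o(1)\big)s^{\alpha/2}\qquad(s\downarrow0).
\]
Also $1-\phi(s)\le Cs^{\alpha/2}$ for all $s>0$. Since $\sum_i|\hat w_i|^\alpha=1$, for each fixed $q$ we obtain
\[
\E_ke^{-q\ell_{k+1}}=\prod_i\phi(q\Delta^{2/\alpha}\hat w_i^2)=\exp\Big(-\Delta\big(c\,\Gamma(1-\alpha/2)q^{\alpha/2}+o(1)\big)\Big).
\]
The error is uniform in $k$ and in the past. Successive conditioning shows that the joint Laplace transforms of the increments of $L^d$ converge to those of $L$. The same formula shows that, after any stopping time, the increment $U$ over $l$ steps satisfies $\E e^{-U}\ge e^{-Cl\Delta}$. So increments over vanishing time intervals after stopping times tend to zero in probability, and Aldous's criterion \cite{Al} gives tightness.

Finally, $1-\E_ke^{-q\ell_{k+1}}\le C\Delta q^{\alpha/2}$ for all $q>0$. Taking $q=s^{-2}$ shows that $\sqrt{\ell_{k+1}}$ exceeds $s$ with conditional probability at most $C\Delta s^{-\alpha}$. Integrating the minimum of this bound and $1$ proves the last claim.
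\end{proof}

\begin{lemma}\label{lem:risk}
In probability,
\[
\max_{k\le n}\Big|\|w_k\|^2-\|w_0\|^2-\lambda_dZ^d_k-\sum_{j<k}A(w_j)^2\ell_{j+1}\Big|\to0 .
\]
\end{lemma}
\begin{proof}
Expanding the square gives
\[
\|w_{k+1}\|^2-\|w\|^2=-2\gamma(1+\gamma)\big((x^\top w)r-\|w\|^2\big)-\gamma^2\|w\|^2+\gamma^2\|x\|^2r^2 .
\]
The first term has conditional mean zero, and $\gamma\le2\Delta$. By Lemma~\ref{lem:ui}, the partial sums of the first two terms are negligible up to time $\tau$.

Since $x_ir=x_i^2w_i+x_ir_i$, the last term differs from $P_k+Q_k$ by at most $2\sqrt{P_kQ_k}$, where
\[
P_k=\gamma^2\sum_ix_i^4w_i^2=A(w_k)^2\ell_{k+1},\qquad Q_k=\Delta\lambda_d\cdot\frac1d\sum_ix_i^2r_i^2 .
\]
By Lemma~\ref{lem:ui}, $\sum_{j<k}Q_j-\lambda_dZ^d_k\to0$ in probability, uniformly in $k\le\tau$. For the cross terms and any $B>0$,
\[
\sum_{k<\tau}\sqrt{P_kQ_k}\le\sqrt{B\Delta}\sum_{k<\tau}\sqrt{P_k}+\Big(\sum_{k<\tau}P_k\Big)^{1/2}\Big(\sum_{k<\tau}Q_k\mathbf 1\{Q_k>B\Delta\}\Big)^{1/2}.
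\]
By Lemma~\ref{lem:driver}, the first term has mean $O(\sqrt B\,\Delta^{1/\alpha-1/2})$, which tends to zero. The sum $\sum_{k<\tau}P_k\le K^2L^d_T$ is tight. The mean of the final sum tends to zero as $B\to\infty$, uniformly in $d$, by Lemma~\ref{lem:ui}(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general} and Theorem~\ref{thm:limit}]
By Lemma~\ref{lem:apriori}, the processes $Z^d_{\lfloor\cdot/\Delta\rfloor}$ are tight and have continuous limit points. Take a subsequence along which they converge jointly with $L^d$ to a pair $(Z,L)$. By Skorokhod's representation, we may assume that this convergence, and the convergence in Lemmas~\ref{lem:heat} and~\ref{lem:risk}, is almost sure. Then, locally uniformly in $t$,
\[
\|w_{\lfloor t/\Delta\rfloor}\|^2=R_0+\lambda Z_t+\int_0^th(Z_s)\,dL^d_s+o(1),\qquad A(w_{\lfloor t/\Delta\rfloor})^2=h(Z_t)+o(1).
\]
For every continuous function $H$, the integral $\int_0^\cdot H\,dL^d$ converges to $\int_0^\cdot H\,dL$ in $J_1$. For $H\in C^1$ this follows from integration by parts. The general case follows by uniform approximation, since $L^d$ is nondecreasing.

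Thus $\|w_{\lfloor\cdot/\Delta\rfloor}\|^2$ converges to the process $X$ given by the first equation in \eqref{eq:XZ}. Passing to the limit in the definition of $Z^d$ gives the second equation. Lemma~\ref{lem:unique} identifies the law of the limit, which proves the proposition.

For the theorem, take $\Delta=\eta$. Since $\gamma/\eta\to1$, condition \eqref{eq:init} implies $h_d\to h$. It remains to note that $(1-\eta)^{\lfloor t/\eta\rfloor}\to e^{-t}$ locally uniformly.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:omega}}
Consider the linear system
\begin{align}\label{eq:hom}
d\bar X_t=\lambda\bar X_t\,dt+\bar Z_t\,dL^\kappa_t,\qquad d\bar Z_t=\bar X_t\,dt .
\end{align}
If $\bar Z_0>0$ and $\bar X_0\ge\lambda\bar Z_0$, then $\bar X-\lambda\bar Z$ is nondecreasing. Hence $Y=\bar X/\bar Z$ stays in $[\lambda,\infty)$, and it solves \eqref{eq:ric}.

Let $Y$ and $Y+D$ be two solutions of \eqref{eq:ric} in $[\lambda,\infty)$ with the same driver and $D_0\ge0$. Then $D'=(\lambda-2Y-D)D$, so $D\ge0$ and $D'\le-D^2$. Therefore
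\begin{align}\label{eq:merge}
0\le D_t\le\min\{D_0,1/t\}.
\end{align}
Extend the driver to negative times, start the equation from $\lambda$ at time $-s$, and let $s\to\infty$. By \eqref{eq:merge}, the solutions converge to a stationary solution $Y^*$, and the stationary law is unique. As a shift-equivariant function of the increments of the driver, $Y^*$ is ergodic.

Let $f(q)=\E e^{-qY_0^*}$ for $q>0$. Stationarity, applied to the test function $e^{-qy}$, gives
\[
\E\Big[\big(-qY_0^*(\lambda-Y_0^*)-\kappa q^{\alpha/2}\big)e^{-qY_0^*}\Big]=0 .
\]
This is the equation $f''+\lambda f'=\kappa q^{\alpha/2-1}f$. Its right side is integrable at zero, so $\Omega=-f'(0+)$ is finite. Since $\log\bar Z_t=\log\bar Z_0+\int_0^tY_sds$, the ergodic theorem and \eqref{eq:merge} give
\begin{align}\label{eq:growth}
t^{-1}\log\bar Z_t\to\Omega(\lambda,\kappa)\ \text{ almost surely and in }L^1,\qquad \sup_t\E Y_t<\infty .
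\end{align}

The constant $\lambda$ solves \eqref{eq:ric} exactly when $\kappa=0$. This proves the first two displayed claims. For $\lambda=0<\kappa$, the bounded solutions of the equation for $f$ are the multiples of
\[
\sqrt q\,K_\nu\big(2\nu\sqrt\kappa\,q^{1/(2\nu)}\big),
\]
where $K_\nu$ is the modified Bessel function. As $y\downarrow0$,
\[
2K_\nu(y)=\Gamma(\nu)(y/2)^{-\nu}+\Gamma(-\nu)(y/2)^\nu+O(y^{2-\nu}).
\]
Hence $f(q)=1-\frac{\Gamma(1-\nu)}{\Gamma(1+\nu)}(\nu^2\kappa)^\nu q+o(q)$, which gives $\Omega(0,\kappa)$.

We may couple the drivers by $L^\kappa=\kappa^{2/\alpha}L^1$. Comparison in \eqref{eq:hom} and \eqref{eq:growth} then show that $\Omega$ is nondecreasing in both arguments. Considering the process $sY_{st}$ gives $\Omega(s\lambda,s^{1/\nu}\kappa)=s\,\Omega(\lambda,\kappa)$. So for $s\ge1$,
\[
\Omega(\lambda,\kappa)\le\Omega(\lambda,s\kappa)\le s^\nu\Omega(\lambda,\kappa)\le\Omega(s\lambda,s\kappa)\le s\,\Omega(\lambda,\kappa).
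\]
These inequalities prove the claim about $s\mapsto\Omega(s\lambda,s\kappa)$, and continuity at every $\kappa>0$. Finally, $U=Y-\lambda$ has drift $-\lambda U-U^2\le-U^2$. Comparison with the case $\lambda=0$ gives $\Omega(\lambda,\kappa)\le\lambda+\Omega(0,\kappa)$, which proves continuity at $\kappa=0$.\qed

\subsection{Proof of Theorem~\ref{thm:critical}}
In this subsection $\sigma=0$, so $w_k=(1-\eta)^{-k}\Pi_kw_0$. We first control the lower tail of $\log N(w_n)$. For a unit vector $u$ and any $\eta>0$, the vector $u'=(I-\eta xx^\top)u$ satisfies
\begin{align}\label{eq:onestep}
\|u'\|^2=1+\eta(x^\top u)^2(\eta\|x\|^2-2),\qquad \|u'\|\ge\min\{1,|1-\eta\|x\|^2|\}.
\end{align}
Under Assumption~\ref{as:density}, conditioning on all entries of $x$ but one gives $\PP(|1-\eta\|x\|^2|\le s)\le C\sqrt{s/\eta}$. Hence, for every $q\ge1$ and all $d$, $\eta$ and $u$,
\begin{align}\label{eq:logq}
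\big(\E(\log_-\|u'\|)^q\big)^{1/q}\le C_q\big(1+\log_+(1/\eta)\big).
\end{align}

\begin{lemma}\label{lem:lower}
Under \eqref{eq:regime} and Assumption~\ref{as:density}, $\E(\log_-N(w_n))^2\le C$, uniformly over $N(w_0)=1$.
\end{lemma}
\begin{proof}
Let $\zeta=\log_-\|u'\|$. On the event $\eta(x^\top u)^2\le1/4$, the identity in \eqref{eq:onestep} gives $\zeta+\zeta^2\le C\eta(x^\top u)^2$. The complementary event has probability at most $C\eta^p$, because the Marcinkiewicz--Zygmund and Jensen inequalities give $\E|x^\top u|^{2p}\le C\E|\xi|^{2p}$. On that event we use H\"older's inequality and \eqref{eq:logq} with large $q$. Since $p>1$, we obtain $\E(\zeta+\zeta^2)\le C\eta$. As $n\eta\le T$, successive conditioning shows that
\[
\Xi=\sum_{k<n}\log_-\frac{\|w_{k+1}\|}{\|w_k\|}\qquad\text{satisfies}\qquad\E\,\Xi^2\le C .
\]

Let $\tau$ be the smaller of $n$ and the first $k$ with $\|w_k\|\ge1/2$. On the event $\mathcal B=\{\|w_\tau\|\ge1/2\}$ we have $\log_-N(w_n)\le\log2+\Xi$. We may therefore assume that $\|w_0\|<1/2$, so that $A(w_0)>1/2$.

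By \eqref{eq:M}, \eqref{eq:S} and Gronwall's inequality, $\E A(w_{k\wedge\tau})^p\le C$. Thus $\E A(S_\tau)^p\le C\eta^\beta$. Choose a vector $\varphi$ with $\varphi^\top w_0=A(w_0)$ and $|\varphi^\top u|\le A(u)$ for all $u$. By \eqref{eq:norms}, $\|\varphi\|^2\le g_d^{2/\alpha}/\lambda_d$. Hence \eqref{eq:cov} gives
\[
\E(\varphi^\top M_\tau)^2\le C\omega^2\|\varphi\|^2\le Cg_d^{2/\alpha}/d\le Cg_d/d\le C\eta^{3\alpha/2-1}\le C\eta^{1/2}.
\]
Outside $\mathcal B$ we have $\tau=n$ and $A(w_n)\ge\frac12-|\varphi^\top M_\tau|-A(S_\tau)$. So the event $\mathcal B^c\cap\{N(w_n)<1/4\}$ has probability at most $C(\eta^\beta+\eta^{1/2})$. On this event we use the bound $\|w_0\|\ge\sqrt{\lambda_d}/C\ge\eta/C$ from \eqref{eq:norms}, which gives $\log_-N(w_n)\le C\log(1/\eta)+\Xi$. The lemma follows.
\end{proof}

The next estimate is uniform in the initial vector. It allows us to exchange the limits of large time and large dimension.

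\begin{lemma}\label{lem:block}
Assume \eqref{eq:regime}, and let $\Omega=\Omega(\lambda,\bar cg)$. For every $\delta>0$ there is a $T$ such that, for all large $d$,
\[
\sup_{N(w_0)=1}\E\log_+N(w_n)\le(\Omega/2+\delta)T .
\]
Under Assumption~\ref{as:density}, we also have $\inf_{N(w_0)=1}\E\log N(w_n)\ge(\Omega/2-\delta)T$.
\end{lemma}
\begin{proof}
Any sequence of initial vectors with $N(w_0)=1$ has a subsequence that satisfies the hypotheses of Proposition~\ref{prop:general}, with $\sqrt{R_0}+\sqrt{h(0)}=1$. Almost surely $L$ does not jump at $T$. Along this subsequence, therefore,
\[
\log N(w_n)\Rightarrow U_T:=\log\Big(\sqrt{X_T}+\sqrt{h(Z_T)}\Big)\ge0 .
\]
Lemma~\ref{lem:apriori} gives $\E\log_+N(w_n)\to\E U_T$. Under Assumption~\ref{as:density}, Lemma~\ref{lem:lower} also gives $\E\log N(w_n)\to\E U_T$. It suffices to show that $\E U_T/T\to\Omega/2$ as $T\to\infty$, uniformly over all limits $(R_0,h)$. For $m'>0$, the process $m'L$ has the law of $L^{\kappa'}$ with $\kappa'=c\,\Gamma(1-\alpha/2)(m')^{\alpha/2}$. As $m'\to m$, we have $\kappa'\to\bar cg$.

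\emph{Upper bound.} Fix $m'>m$. By \eqref{eq:h} there is $B>0$, independent of $(R_0,h)$, such that $h(z)\le m'(z+B)$. By Lemma~\ref{lem:unique}, $(X,Z+B)$ is bounded above by the solution of \eqref{eq:hom} with driver $m'L$ and initial value $(\max\{1,\lambda B\},B)$. Thus
\[
U_T\le\tfrac12\log\bar Z_T+\log\big(\sqrt{Y_T}+\sqrt{m'}\big).
\]
By \eqref{eq:growth}, the right side has mean $\frac12\Omega(\lambda,\kappa')T+o(T)$. Let $m'\downarrow m$.

\emph{Lower bound when $\bar cg=0$.} Here $\Omega=\lambda$. If $\lambda=0$, use $U_T\ge0$. If $\lambda>0$, then \eqref{eq:norms} bounds $R_0$ below by a positive constant, and $X_T\ge R_0e^{\lambda T}$.

\emph{Lower bound when $\bar cg>0$.} Fix $m'\in(0,m)$. By \eqref{eq:h}, $h(z)\ge m'(z+z_0)$ with $z_0=(1/m'-1/m)h(0)$. So $(X,Z+z_0)$ is bounded below by the solution of \eqref{eq:hom} with driver $m'L$ and initial value $(R_0,z_0)$. Since $\max\{R_0,h(0)\}\ge1/4$, this solution dominates a fixed positive multiple of one of the two solutions started at $(1,0)$ and $(0,1)$.

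At time $1$, each of these two solutions has both coordinates positive almost surely. From then on it dominates a random positive multiple of the solution restarted at $(\lambda,1)$. By \eqref{eq:growth}, almost surely
\[
\liminf_{T\to\infty}\ \inf_{(R_0,h)}U_T/T\ge\tfrac12\Omega(\lambda,\kappa').
\]
Since $U_T\ge0$, Fatou's lemma gives the same bound for the expectations. Let $m'\uparrow m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Fix $\delta$ and $T$ as in Lemma~\ref{lem:block}, and fix a large $d$. Let $w_0$ be a basis vector. By homogeneity and the Markov property, the increments of $j\mapsto\log N(w_{jn})$ are bounded above by variables with conditional means at most $(\Omega/2+\delta)T$. By Lemma~\ref{lem:apriori}, these variables have bounded second moments. The strong law for martingales gives
\[
\limsup_{j\to\infty}j^{-1}\log N(w_{jn})\le(\Omega/2+\delta)T\qquad\text{almost surely}.
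\]
This is trivially true if the vector reaches zero. Under Assumption~\ref{as:density}, Lemmas~\ref{lem:lower} and~\ref{lem:block} give the lower bound $(\Omega/2-\delta)T$ in the same way.

For fixed $d$ all norms are equivalent, and $\|\Pi_k\|$ is comparable to the largest norm of its columns. Since $n\Delta\to T$ and $\Delta^{-1}\log(1-\eta)\to-b$, we conclude that under \eqref{eq:regime},
\begin{align}\label{eq:lyap}
\Lambda(d,\eta)/\Delta\to\tfrac12\Omega(\lambda,\bar cg)-b .
\end{align}
The upper bound does not use Assumption~\ref{as:density}. Taking $\Delta=\eta$ proves (a).

If (b) fails, it fails along a sequence $(d,\eta)$ with $d\to\infty$. After passing to a subsequence, we are in one of three cases.

\emph{Case 1: $d\eta^{3\alpha/2-1}\to g<\infty$.} Then $g<g_c$ on the stable side of (b), and $g>g_c$ on the unstable side. By Proposition~\ref{prop:omega}, the limit \eqref{eq:lyap} with $\Delta=\eta$ has the sign asserted in (b).

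\emph{Case 2: $d\eta^{3\alpha/2-1}\to\infty$ and $\eta d$ is bounded.} Then $\alpha<4/3$, so $\bar c>0$. Choose
\begin{align}\label{eq:fast}
\Delta=(d\eta^{2\alpha})^\nu .
\end{align}
We have $\Delta\to0$ and $\Delta/\eta=(d\eta^{3\alpha/2-1})^\nu\to\infty$. So \eqref{eq:regime} holds with $b=\lambda=0$ and $g=1$. Hence $\Lambda/\Delta\to\Omega(0,\bar c)/2>0$.

\emph{Case 3: $d\eta^{3\alpha/2-1}\to\infty$ and $\eta d\ge6$.} Chernoff's bound gives $\PP(\|x\|^2<d/2)\le e^{-c_1d}$ for some $c_1>0$. Outside this event, \eqref{eq:onestep} gives $\|u'\|^2\ge1+6(x^\top u)^2/d$. By Lemma~\ref{lem:ui}(a) there is $c_2>0$ with $\PP((x^\top u)^2\ge1/2)\ge c_2$ for all unit vectors $u$. On the exceptional event we use \eqref{eq:logq}. For large $d$ this gives
\[
\inf_{\|u\|=1}\E\log\|u'\|\ge\tfrac12(c_2-e^{-c_1d})\log(1+3/d)-Ce^{-c_1d/2}\log d>0 .
\]
By iteration, $\Lambda$ is at least this infimum.

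Cases 2 and 3 occur only on the unstable side, so each case contradicts the failure of (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}
Take $\Delta=\eta$. Since $\Omega(\lambda,\bar cg)<2$, Lemma~\ref{lem:block} gives $T$ and $a>0$ such that the noiseless iteration satisfies
\[
\sup_{N(w_0)=1}\E\log_+N(w_n)+n\log(1-\eta)\le-3a
\]
for all large $d$. By Lemma~\ref{lem:apriori}, $\log_+N(w_n)$ has a bounded fourth moment. A martingale with $j$ increments of bounded fourth moment has fourth moment $O(j^2)$. Markov's inequality therefore gives, for every deterministic $u$ and all $j\ge1$,
\begin{align}\label{eq:contract}
\PP\big(N(\Pi_{jn}u)>e^{-2aj}N(u)\big)\le Cj^{-2}.
\end{align}

Now let $\sigma>0$. Divide the $k$ steps into blocks of length $n$, counting backwards from step $k$, so that only the earliest block may be shorter. By linearity,
\[
v_k=\sum_{j\ge0}\Pi^{(j)}u^{(j)} .
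\]
Here $\Pi^{(j)}$ is the matrix product over the last $j$ blocks. The vector $u^{(j)}$ is the error produced by the preceding block when it is started from zero, or from $v_0$ if it is the earliest block. Thus $u^{(j)}$ is independent of $\Pi^{(j)}$.

Lemma~\ref{lem:apriori} gives $\PP(N(u^{(j)})>e^{aj})\le Cj^{-2}$. Together with \eqref{eq:contract}, this yields
\begin{align}\label{eq:tailsum}
\PP\Big(N\Big(\sum_{j\ge J}\Pi^{(j)}u^{(j)}\Big)>Ce^{-aJ}\Big)\le C/J,
\end{align}
uniformly in $k$ and large $d$. When $k>Jn$, the sum over $j<J$ has the law of $v_{Jn}$ started from zero. By Proposition~\ref{prop:general}, $(\|v_{Jn}\|^2,A(v_{Jn})^2)\Rightarrow(R_{JT},mV_{JT})$, where $(R,V)$ solves \eqref{eq:linear} from $(0,0)$.

The flow of \eqref{eq:linear} is affine, time-homogeneous and order-preserving. Hence $(R_t,V_t)$ increases stochastically in $t$. It is tight by \eqref{eq:tailsum}, so it converges in law. The limit is stationary because the flow is continuous in the initial value. Letting $d\to\infty$ and then $J\to\infty$ in \eqref{eq:tailsum} proves that $\|v_k\|^2\Rightarrow R_\infty$.

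Finally, $V_s\ge\sigma^2(1-e^{-2s})/2$ and $R_1\ge e^{-2}m\int_0^1V_s\,dL_s$. If $c>0$, it follows that $R_\infty$ stochastically dominates a strictly positive $\alpha/2$-stable variable.\qed

\subsection{Proof of Theorem~\ref{thm:samples}}
For (b), take $\Delta=\eta$. By \eqref{eq:norms}, $N(v_0)$ is bounded by a power of $d$. Apply Lemma~\ref{lem:apriori} to an initial incomplete block, and \eqref{eq:contract} to the remaining blocks. Their number is at least a large multiple of $\log d$, which proves (b).

For (a) and (c), we first show that $\|v_k\|\to\infty$ in probability whenever
\begin{align}\label{eq:blow}
\sup\eta d<\infty,\qquad d\eta^{3\alpha/2-1}\to\infty,\qquad\liminf k\eta>0 .
\end{align}
Choose $\Delta$ as in \eqref{eq:fast}. Then $k\Delta\to\infty$, and $n\eta\to0$ for fixed $T$. By Lemma~\ref{lem:block}, for a suitable $T$ the increments of $j\mapsto\log N(v_{jn})$ have conditional means bounded below by a positive constant. Their second moments are bounded by Lemmas~\ref{lem:apriori} and~\ref{lem:lower}. Put $j=\lfloor k/n\rfloor-1$. Since $j\to\infty$ and $N(v_0)\ge1$, Chebyshev's inequality gives $N(v_{jn})\to\infty$ in probability.

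Between $n$ and $2n$ steps remain. For any sequence of starting vectors with $N=1$, every subsequential limit in Proposition~\ref{prop:general} satisfies
\[
\inf_{t\ge T/2}X_t\ge R_0+h(0)L_{T/2}\ge\tfrac14\min\{1,L_{T/2}\}>0 .
\]
By the Markov property, $\|v_k\|/N(v_{jn})$ is therefore bounded away from zero in probability. This proves the claim, and (c) is a special case.

For (a), pass to a subsequence on which one of the following holds.
\begin{itemize}
\item $k\eta\to0$. By \eqref{eq:onestep}, $\|v_k\|^2\ge1-2\eta\sum_{j<k}(x_{j+1}^\top v_j)^2/\|v_j\|^2$. The subtracted term has mean $2k\eta\to0$.
\item $\eta d\ge6$. By \eqref{eq:onestep}, the norm does not decrease in any of the $k$ steps, with probability at least $1-ke^{-c_1d}\to1$.
\item $\eta d<6$ and $\liminf k\eta>0$. Since $k=o(d^{2/(3\alpha-2)})$, condition \eqref{eq:blow} holds.
\end{itemize}
The conclusion holds in each case.\qed

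\section{Conclusion}\label{sec:conc}
For least squares with independent covariate entries, the Gaussian description of high-dimensional SGD survives infinite gradient variance for all tail indices above $4/3$. At and below this index, feedback between isolated spikes and the bulk of the coordinates gives a random limit and a different stability threshold. Below it, the sample complexity of constant-step SGD is superlinear in the dimension.

The results do not cover three natural extensions. For $\alpha\le4/3$ we assumed Pareto-type tails, and the slowly varying factors allowed in \cite{BMY} would require a replacement for the $\ell^\alpha$ norm. With correlated covariates, one large entry can affect many coordinates, so the exponent in \eqref{eq:phase} may change. For nonlinear models, a spike also destroys the Gaussian approximation of $x^\top\theta$, so a limit would have to record the individual spikes.

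\end{document}
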